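# An Input–Parameter Duality Perspective on Why Adversarial Examples Survive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A random ReLU network on $\mathbb R^d$ changes its prediction under perturbations of relative size about $d^{-1/2}$. Bartlett, Bubeck and Cherapanamjeri asked whether this weakness, and the near-linearity behind it, survives training. We answer this question for wide networks of any fixed depth, and for every training algorithm that moves the weights by at most a fixed power of the width. Near-linearity can be lost, but the adversarial examples remain. On well-spread data, robustness at radius $r$ requires output margins of order $r\sqrt d$, up to a logarithmic factor. Hence, on noisy data, every such network with bounded test square loss has vanishing robust accuracy at radius $\tilde O(d^{-1/2})$, even when a linear classifier is robust at a constant radius. At an arbitrary input, including a training point, the corresponding radius is $\tilde O(d^{-1/3})$. Both exponents are optimal. With one hidden layer, the permitted movement also has the optimal exponent in the width.

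## 1 Introduction

*Adversarial examples* are small changes of an input that reverse a prediction. They are well understood at initialization: a random ReLU network is nearly linear around a unit input, where its value has order $1$ and its gradient has norm of order $\sqrt d$ (Daniely and Schacham 2020; Bubeck et al. 2021). Bartlett, Bubeck and Cherapanamjeri (2021) proved this at every fixed depth. They left open whether randomly initialized *trained* networks keep this behavior and are vulnerable for the same reason.

The answers known to us concern one hidden layer, and restrict either the data or the distance $R$ travelled by the weights. The closest, by Wang et al. (2022), covers $R=O(1)$ in our units. Arguments that treat training as a small correction must stop at $R\approx\sqrt d$, because training can then cancel the entire input gradient at a point. Yet fitting $n$ random labels in the kernel regime takes $R\gtrsim\sqrt n$. The barrier can therefore be crossed as soon as there are more samples than dimensions.

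In this paper, we pass the barrier using Gaussian conditioning. Our viewpoint follows Yoo and Yoon (2025), who match an input perturbation with a parameter perturbation that has the same effect, one input at a time, and use the match to study augmentations supported near the data. We relate the two kinds of perturbation in distribution, for many inputs at once. The argument has two parts. **i)** We construct attacks on the initial network that are *exactly* independent Gaussian augmentations for a second, nearby initialization (Theorem 1). **ii)** The change made by training is almost the same for both initializations, so it cannot tell these attacks from noise. Only a large margin can then offset them (Theorems 2 and 3). Theorem 4 gives matching constructions.

## 2 Preliminaries

### 2.1 Basic Notations

The network has input dimension $d\ge2$ and $L\ge1$ hidden layers of width $m\ge d$. With $\sigma(t)=\max(t,0)$ and $\theta=(W_1,\dots,W_L,w)$, it computes
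$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\;\sigma(z_l),\qquad f(x;\theta)=\langle w,h_L\rangle .$$
The initialization $\theta_0$ has independent $N(0,1)$ entries. Up to rescaling, this is the equal-width model of Bartlett et al. (2021). Quantities written without $\theta$ are evaluated at $\theta_0$, and $f_0=f(\cdot;\theta_0)$. Note that $\mathbb Ef_0(x)^2=\|x\|^2$.

Constants $C,c>0$ depend only on $L$ and may change between lines. Throughout, $\xi\sim N(0,I_d/d)$, so $\mathbb P(\|\xi\|>2)\le e^{-d/2}$.

**Trained networks.** A trained network is any point of the Euclidean ball
$$\mathcal B_R=\{\theta:\|\theta-\theta_0\|\le R\}.$$
It may depend arbitrarily on $\theta_0$ and on the data distribution. Our width requirement is
$$R\ge1,\qquad m\ge2R^2d^3,\qquad\text{and, if }L\ge2,\quad m\ge R^8\log^3m.\tag{W}$$

### 2.2 Robust Accuracy and Augmented Margin

Fix a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ that does not depend on $\theta_0$. Define
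$$\mathrm{Acc}_\rho(\theta)=\mathbb P_{(x,y)\sim\mathcal D}\big[\,yf(x+\delta;\theta)>0\text{ for all }\|\delta\|\le\rho\,\big],$$
$$\mathrm{Mar}_{r,\tau}(\theta)=\mathbb P_{(x,y)\sim\mathcal D,\;\xi}\big[\,yf(x+r\xi;\theta)>\tau\,\big].$$
The first is the robust accuracy. The second is the fraction of randomly augmented inputs whose margin exceeds $\tau$.

## 3 Why Do Adversarial Examples Survive Training?

### 3.1 Trading an Attack for a Parameter Perturbation

The gradients of $f_0$ at different inputs share a common component, which training can learn and remove. We therefore attack along their high-frequency parts, which come from the kinks of the ReLU. These parts are almost independent at separated inputs.

**Definition 1** (Separated inputs). Let $\mathcal A=\{x:\frac12\le\|x\|\le2\}$ and $s\in(0,1]$. Two inputs are *$s$-separated* if both lie in $\mathcal A$ and each is at distance at least $s$ from the line spanned by the other.

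**Theorem 1** (Simultaneous input–parameter duality). *There are constants $C_0\ge1$ and $c_0,c_1\in(0,\frac12]$, depending only on $L$, with the following property. Fix $(x_i,y_i)_{i\le N}$ and $s\in(0,1]$. Suppose*
$$m\ge Nd^2,\qquad \omega\ge C_0s^{-1}\sqrt{\log(Nd)},\qquad 0<r\le c_0/\omega,\qquad \tau=c_1r\sqrt{d/\omega}.$$
*There are vectors $\xi_1,\dots,\xi_N$, computed from $\theta_0$ and the data, and a random parameter $\tilde\theta$ such that:*

***(A) Noise for $\tilde\theta$.*** *The $\xi_i$ are i.i.d. $N(0,I_d/d)$. The parameter $\tilde\theta$ is independent of them and has the law of $\theta_0$. It differs from $\theta_0$ only in the output layer, and $\mathbb E\|\tilde\theta-\theta_0\|^2=2Nd$.*

***(B) Attack for $\theta_0$.*** *If the inputs lie in $\mathcal A$ and are pairwise $s$-separated, then*
$$\frac1N\sum_{i=1}^N\mathbb P\big[\,y_if_0(x_i+r\xi_i)>-5\tau\,\big]\le\frac C\tau .$$

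*Proof.* See Appendix B.1.

**Remark 1.1. (An attack is an augmentation plus a parameter shift)** The success of all $N$ attacks is carried by the single shift $\theta_0-\tilde\theta$, whose length is about $\sqrt{Nd}$. We will choose $N$ so that this exceeds the training distance $R$ but stays small next to $\|w\|\approx\sqrt m$.

### 3.2 Linking the Duality to Trained Networks

**Condition** (Spread). $\mathcal D$ is *$(s,\eta)$-spread* if two independent inputs are $s$-separated with probability at least $1-\eta$.

The condition says nothing about the labels. It allows noiseless, linearly separable classes that lie far apart.

**Theorem 2** (Robustness requires large margins). *Assume (W), and let $\mathcal D$ be $(s,\eta)$-spread. Put $\omega=2C_0s^{-1}\sqrt{\log(Rd)}$. For $0<r\le c_0/\omega$ and $\tau=c_1r\sqrt{d/\omega}$,*
$$\mathbb E_{\theta_0}\sup_{\theta\in\mathcal B_R}\big(\mathrm{Acc}_{2r}(\theta)-\mathrm{Mar}_{r,\tau}(\theta)\big)_+\le C\Big(\frac1\tau+R^4d^2\eta\Big).$$

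*Proof.* See Appendix B.2.

**Remark 2.1. (The bound covers every algorithm that stays in the ball)** Consider stochastic gradient descent on a $1$-Lipschitz loss, with inputs of norm at most $3$ and step sizes summing to $T\le c\sqrt m$. By Lemma 1(a), it stays in $\mathcal B_{CT}$. This holds for clean, augmented or adversarial inputs, and for any sample size. The attack in the proof never queries the trained network. It uses only $\theta_0$, the attacked example, and an unlabeled sample.

**Corollary 1** (Noisy data). *Fix $L$, $k$ and $\nu\in(0,\frac14]$, and let $d\to\infty$. Let $x=x_0+\nu\xi$, where $x_0$ is any random unit vector independent of $\xi$. The labels are arbitrary. Assume (W), $R\le d^k$, and*
$$d^{-1/2}(\log d)^{1/4}\ll r\ll d^{-1/4}.$$
*There is $c'=c'(L,k,\nu)>0$ such that, with probability tending to one, uniformly over $\theta\in\mathcal B_R$,*
$$\mathrm{Acc}_{2r}(\theta)\le\mathbb P_x\Big[\,|f(x;\theta)|>\frac{c'r\sqrt d}{(\log d)^{1/4}}\Big]+o(1).$$
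*In particular, every $\theta\in\mathcal B_R$ with test square loss $O(1)$ has $\mathrm{Acc}_{2r}(\theta)=o(1)$.*

*Proof.* See Appendix B.3.

An adversary can also add the noise itself. This removes the spread condition, at the price of a larger radius.

**Theorem 3** (Arbitrary inputs). *Assume (W). Fix a unit vector $x$ and $\rho\in(0,1]$. There is $t\le\rho/2$ such that, with*
$$\tau=c\,\rho^{3/2}\sqrt d\,\big(\log(Rd)\big)^{-3/4},$$
*the following holds with probability at least $1-C(1/\tau+R^4d^2e^{-cd})$. Every $\theta\in\mathcal B_R$ for which $f(\cdot;\theta)$ has no zero within distance $\rho$ of $x$ satisfies*
$$\mathbb P_\xi\big[\,|f(x+t\xi;\theta)|>\tau\,\big]\ge\tfrac12 .$$

*Proof.* See Appendix B.3.

**Remark 3.1. (Adversarial training cannot fit the robust square loss in this ball)** Suppose $\tau\ge2$. On the event above, every trained network takes, within distance $\rho$ of $x$, either the value $0$ or a value of modulus above $2$. For either label,
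$$\max_{\|\delta\|\le\rho}\big(f(x+\delta;\theta)-y\big)^2\ge1,$$
which is the loss of the zero function. When the failure probability tends to zero, Markov's inequality extends this to all but a vanishing fraction of any fixed training set on the sphere. For polynomial $R$, it applies once $\rho\gg d^{-1/3}\sqrt{\log d}$. For constant $\rho$, it applies to every $R\le\exp(o(d^{2/3}))$ satisfying (W).

## 4 Examination on Margin, Training Distance, and Radius

We now test each restriction against a construction. In the *two-cluster distribution*, $y$ is uniform and $x=\mu_y+\nu\xi$, where $\mu_+,\mu_-$ are orthonormal and $\nu=\nu(L)$ is a small constant. Corollary 1 applies to it.

**Theorem 4** (Matching constructions). *Fix $L$, let $m\ge d^3$, and let $d\to\infty$. Each statement holds with probability tending to one.*

***(A) Margin.*** *For two clusters and $d^{-1/2}\ll r\le\nu$, some $\theta\in\mathcal B_{Cr\sqrt d}$ has $\mathrm{Acc}_{2r}(\theta)=1-o(1)$ and $\mathrm{Mar}_{r,Cr\sqrt d}(\theta)=o(1)$.*

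***(B) Training distance.*** *For two clusters, some $\theta\in\mathcal B_{4\sqrt m}$ has $\mathrm{Acc}_{2\nu}(\theta)=1-o(1)$ and $|f(x;\theta)|\le C\|x\|$ everywhere.*

***(C) Radius.*** *For a fixed unit vector $x$, some $\theta\in\mathcal B_{C\sqrt d}$ has $f(x;\theta)=1$, $\nabla_xf(x;\theta)=x$, and $|f(x+\delta;\theta)-1|\le\frac12$ whenever $\|\delta\|\le c(d\log m)^{-1/3}$.*

*Proof.* See Appendix B.4.

**Remark 4.1. (The exponents are sharp)** By (A), the margin in Corollary 1 is optimal up to $(\log d)^{1/4}$. By (B), the conclusion fails at $R\asymp\sqrt m$, while for $L=1$ condition (W) allows $R=\sqrt{m/(2d^3)}$. By (C), the exponent $1/3$ in Remark 3.1 cannot be improved.

**Remark 4.2. (Near-linearity need not survive)** The network in (C) is the limit of gradient flow on the output layer for the loss $\|\nabla_xf(x;\theta)-x\|^2$. Its linearization at $x$ stays within $\rho$ of $1$ on the ball of radius $\rho$. Under (W), Remark 3.1 shows that the network itself deviates by at least $1$ within distance $\tilde O(d^{-1/3})$. Thus the trained network need not be nearly linear at the scale $|f|/\|\nabla_xf\|$ used by Bartlett et al. Our proofs use near-linearity of the *initial* function only.

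## 5 Discussion and Future Work

The results give the following answer for wide networks.

- Adversarial examples present at initialization survive training.
  - This holds at every fixed depth and for weight movement polynomial in $d$, far beyond $R\approx\sqrt d$.
  - It needs neither label noise nor classes that lie close together.
- Within this regime, robustness must be paid for with margin.
  - The price is $\tilde\Theta(r\sqrt d)$ on noisy data.
  - With bounded outputs, even a single input can be protected only up to radius $\tilde\Theta(d^{-1/3})$.

There are three limitations. First, for $L\ge2$ we reach $R\approx m^{1/8}$, and the range up to $\sqrt m$ remains open. We make no claim about feature learning at distance $\sqrt m$, where Theorem 4(B) rules out a statement covering all algorithms. Second, the initial output must have order one, as in the original question. Initializations that cancel it are not covered. Third, our attack uses the initialization, and we do not show that a gradient step on the trained network succeeds.

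## 6 Related Works

### 6.1 Adversarial Examples in Random Networks

Daniely and Schacham (2020) treat decreasing widths, Bubeck et al. (2021) one hidden layer, and Bartlett et al. (2021) any fixed depth. Montanari and Wu (2022) allow general activations and arbitrarily large widths. They use Gaussian conditioning, as we do. Daniely and Mehalel (2026) treat convolutional networks. All of these results concern untrained weights.

### 6.2 Adversarial Examples in Trained Networks

Wang et al. (2022) consider one hidden layer in which each unit moves by $O(m^{-1/2})$. In that smaller region they obtain a conclusion that we do not: one gradient step on the trained network works. Vardi, Yehudai and Shamir (2022) and Frei et al. (2023) derive non-robustness from the implicit bias of gradient flow, for nearly orthogonal points or clusters. Melamed, Yehudai and Vardi (2023) assume that the data lie in a subspace, so that training leaves the remaining directions untouched. Dohmatob and Bietti (2022) identify the initial function as a source of sensitivity in lazy training, by computing mean squared gradients for quadratic targets. These works also concern one hidden layer.

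### 6.3 Other Related Works

Gao et al. (2019) show that adversarial training approaches the best robust loss in a ball around initialization. Remark 3.1 bounds that benchmark from below for the square loss. Zhang et al. (2020) obtain small robust loss at polynomial width, with an initialization whose output vanishes as the width grows.

The viewpoint of comparing input and parameter perturbations comes from Yoo and Yoon (2025), who also study nearby augmentations. We do not use their theorems. Our use of high frequencies is motivated by Ghorbani et al. (2021), who show that kernel methods fit only low-degree components in high dimension. Lemma 3 is a standard linearization estimate (Allen-Zhu, Li and Song 2019; Cao and Gu 2019), reproved here in our normalization.

## 7 Conclusion

An attack on a random network can be made exactly Gaussian noise for a nearby random network. Training that stays near initialization responds to this attack as it responds to noise. Wide trained networks therefore inherit the adversarial examples of their initialization unless their margins grow with the dimension.

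## A. Supplementary Materials

This section collects the estimates used in Section B. We use standard Gaussian and empirical-process inequalities (Ledoux and Talagrand 1991; Vershynin 2018). In particular, let $V_i$ be i.i.d., let $\varepsilon_i$ be independent random signs, and let $\Lambda$ be $K$-Lipschitz with $\Lambda(0)=0$. For any class of real functions $q$, symmetrization and contraction give
$$\mathbb E\sup_q\Big|\frac1N\sum_i\Lambda(q(V_i))-\mathbb E\Lambda(q(V_1))\Big|\le4K\,\mathbb E\sup_q\Big|\frac1N\sum_i\varepsilon_iq(V_i)\Big|.\tag{1}$$
The last expectation is the Rademacher complexity of the class.

Put $D_l=\mathrm{diag}(\mathbf 1[z_l>0])$, $J_0=I$ and $J_l=\sqrt{2/m}\,D_lW_lJ_{l-1}$. Then $h_l(x)=J_l(x)x$. Derivatives use the convention $\sigma'(0)=0$. For real $z,p$,
$$\big|\sigma(z+p)-\sigma(z)-\mathbf 1[z>0]\,p\big|\le(|p|-|z|)_+ .\tag{2}$$
Call $\theta_0$ *regular* if $\|w\|$ and all $\|W_l\|_{\rm op}$ are at most $3\sqrt m$. This fails with probability at most $(L+1)e^{-m/2}$.

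**Lemma 1** (Geometry of the layers).

*(a) If $\theta_0$ is regular, $R\le\sqrt m$ and $\theta\in\mathcal B_R$, then $h_l(\cdot;\theta)$ is $C$-Lipschitz, $\|J_l\|_{\rm op}\le C$, and $\|\nabla_\theta f(x;\theta)\|\le C\|x\|$. Moreover,*
$$\|z_l(x;\theta)-z_l(x)\|\le CR\|x\|,\qquad\|h_l(x;\theta)-h_l(x)\|\le CR\|x\|/\sqrt m .$$

*(b) For fixed $x$, we have $\|h_l(x)\|\ge c\|x\|$ with probability at least $1-Ce^{-cm}$. For fixed $s$-separated $x,x'$, we have $\mathrm{dist}(h_l(x),\mathbb Rh_l(x'))\ge cs$ with the same probability.*

*(c) For fixed $x\ne0$, $\mathbb E\|J_l^\top J_l-I\|_F^2\le Cd^2/m$.*

*Proof.* (a) Each trained matrix has operator norm at most $4\sqrt m$, so each layer and its Jacobian expand lengths by at most $4\sqrt2$. This gives the first three bounds. For the other two, let primes denote values at $\theta$ and apply induction to
$$z_l'-z_l=W_l(h_{l-1}'-h_{l-1})+(W_l'-W_l)h_{l-1}'.\tag{3}$$

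(b) Condition on $a=h_{l-1}(x)$ and $b=h_{l-1}(x')$, and let $g_j$ be the rows of $W_l$. Bernstein's inequality for $\sum_j\sigma(\langle g_j,a\rangle)^2$ gives the norm bound, one layer at a time.

For separation, $a$ and $b$ are linearly independent by induction, applied to both orders of the pair. Project the rows onto their plane. The line $b^\perp$ cuts the half-plane $\langle g,a\rangle>0$ into two wedges, and one contains a right-angled sector $S$. For every real $t$,
$$\sigma(\langle g,a\rangle)-t\sigma(\langle g,b\rangle)=\langle g,v\rangle\quad\text{on }S,$$
where $v=a-tb$ or $v=a$ according to the wedge. In both cases $\|v\|\ge\mathrm{dist}(a,\mathbb Rb)$.

The mean of the $2\times2$ matrix $\frac1m\sum_j\mathbf 1[g_j\in S]g_jg_j^\top$ has eigenvalues $\frac14\pm\frac1{2\pi}$. By Bernstein's inequality, the matrix dominates $I/20$ except with probability $Ce^{-cm}$. Then $\|h_l(x)-th_l(x')\|^2\ge\mathrm{dist}(a,\mathbb Rb)^2/10$ for all $t$.

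(c) We have
$$J_l^\top J_l=\frac2m\sum_j\mathbf 1[\langle g_j,h_{l-1}\rangle>0]\,J_{l-1}^\top g_jg_j^\top J_{l-1}.$$
By the symmetry $g\mapsto-g$, its conditional mean is $J_{l-1}^\top J_{l-1}$. If $h_{l-1}=0$, both matrices vanish. These matrices thus form a martingale. Each increment has mean squared Frobenius norm at most $12\,\mathbb E\|J_{l-1}\|_F^4/m\le Cd^2/m$. ∎

**Lemma 2** (Input side). *Fix $x\in\mathcal A$, $r\le c$ and $\|\delta\|\le2r$. Put $\chi_l(\delta)=h_l(x+\delta)-h_l(x)-J_l(x)\delta$. With probability at least $1-Ce^{-cmr}$, $\|\chi_L(\delta)\|\le Cr^{3/2}$.*

*Proof.* Let $p=W_lJ_{l-1}\delta$. By (2) and regularity,
$$\|\chi_l\|\le C\|\chi_{l-1}\|+\Big(\frac2m\sum_j(|p_j|-|z_{l,j}|)_+^2\Big)^{1/2}.$$
Condition on lower layers satisfying $\|h_{l-1}\|\ge c$ and $\|J_{l-1}\delta\|\le Cr$. Then $z_{l,j}=\|h_{l-1}\|Z_j$ and $p_j=\alpha Z_j+\beta Y_j$, where the $Z_j,Y_j$ are independent standard normals and $|\alpha|,|\beta|\le Cr$.

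For small $r$, the $j$th summand is at most $Cr^2X_j$, where $X_j=Y_j^2\mathbf 1[|Z_j|\le Cr|Y_j|]$. Integrating over $Z_j$ first gives $\mathbb Ee^{X_j/4}\le1+Cr$. Hence $\sum_jX_j\le Cmr$ except with probability $e^{-mr}$. Induction from $\chi_0=0$ finishes the proof. ∎

**Lemma 3** (Parameter side). *Fix $\|x\|\le3$ and $1\le R\le\sqrt m$. With probability at least $1-C/m$,*
$$\sup_{\|\Delta\|\le R}\big|f(x;\theta_0+\Delta)-f_0(x)-\langle\nabla_\theta f(x;\theta_0),\Delta\rangle\big|\le CR^{4/3}m^{-1/6}\sqrt{\log m}.$$

*Proof.* By homogeneity, take $\|x\|=1$. Discard the events on which regularity or the norm bound in Lemma 1(b) fails. Define $a_L=w$, $p_l=\sqrt{2/m}\,D_la_l$ and $a_{l-1}=W_l^\top p_l$. Then $\|p_l\|\le C$ and $\langle a_l,h_l\rangle=f_0(x)$.

We first show that $\|a_l\|_\infty\le C\sqrt{\log m}$ except with probability $C/m$. This is clear for $l=L$. For $l<L$, put $e=h_l/\|h_l\|$ and condition on $W_{l+1}e$ and on all other layers. This determines $p_{l+1}$. The part of $a_l$ orthogonal to $e$ is then centered Gaussian with covariance at most $\|p_{l+1}\|^2I$. The part along $e$ has length $|f_0(x)|/\|h_l\|$. Gaussian tails give the claim.

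Let primes denote values at $\theta_0+\Delta$, and write
$$h_l'-h_l=\sqrt{2/m}\,\big(D_l(z_l'-z_l)+\varrho_l\big).$$
Take the inner product with $a_l$, use (3), and sum over $l$:
$$f'-f_0=\langle\Delta_w,h_L'\rangle+\sum_l\langle p_l,\Delta_lh_{l-1}'\rangle+\sqrt{2/m}\sum_l\langle a_l,\varrho_l\rangle .$$
Replacing $h'$ by $h$ in the first two terms gives the linearization. The cost is $CR^2/\sqrt m\le CR^{4/3}m^{-1/6}$.

Put $t=(R/\sqrt m)^{2/3}$. By Chernoff's bound, at most $Ctm$ coordinates have $|z_{l,j}|\le t$, except with probability $e^{-ctm}\le C/m$. By (2) and Lemma 1(a), uniformly in $\Delta$,
$$\|\varrho_l\|_1\le\sqrt{Ctm}\,\|z_l'-z_l\|+\|z_l'-z_l\|^2/t\le CR^{4/3}m^{1/3}.$$
Combining this with the bound on $\|a_l\|_\infty$ proves the lemma. ∎

## B. Proofs on Theorems

### B.1 Proof on Theorem 1

**A high-frequency filter.** Let $Z\sim N(0,1)$ have density $\varphi$, and define
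$$\psi_0(z)=\omega^{-1/2}\int_\omega^{2\omega}\sin(\kappa z)\,d\kappa=\frac{\cos\omega z-\cos2\omega z}{\sqrt\omega\,z}.$$
For $\omega\ge1$,
$$\mathbb E\psi_0(Z)^2=\int\Big(\frac{\cos u-\cos2u}u\Big)^2\varphi(u/\omega)\,du\in[c,C].$$
Let $\psi$ be the positive multiple of $\psi_0$ with $\mathbb E\psi(Z)^2=1$. If $C_0$ is large, then for all real $t$, all $\beta>0$ and $k\in\{0,1,2\}$,
$$|\psi|\le C\sqrt\omega,\qquad\mathbb E\big[\psi(Z)\mathbf 1_{Z>0}\big]\ge\frac c{\sqrt\omega},\qquad\big|\mathbb E[Z^k\psi(t+\beta Z)]\big|\le C\sqrt\omega\,e^{-\beta^2\omega^2/4}.\tag{4}$$
The first bound is immediate. The second follows from $\int_0^\infty\sin(\kappa z)\varphi(z)\,dz=\varphi(0)/\kappa+O(\kappa^{-2})$, obtained by integrating by parts twice. The third follows from $|\mathbb EZ^ke^{iuZ}|\le Ce^{-u^2/4}$.

**Construction and part (A).** Put $e_i=h_{L-1}(x_i)/\|h_{L-1}(x_i)\|$, with $e_i=0$ if the denominator vanishes, and $K_i=J_{L-1}(x_i)$. Define the $m\times d$ matrices
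$$G_i=J_L(x_i),\qquad B_i=m^{-1/2}\,\mathrm{diag}\big(\psi(W_Le_i)\big)\,W_LK_i .$$
Let $B=[B_1,\dots,B_N]$. Since $Nd\le m$, there is a polar decomposition $B=U(B^\top B)^{1/2}$ in which $U=[U_1,\dots,U_N]$ has orthonormal columns. Choose $U$ as a measurable function of $B$. With a fresh $\zeta'\sim N(0,I_{Nd})$, set
$$\zeta_i=U_i^\top w,\qquad\xi_i=-y_i\zeta_i/\sqrt d,\qquad\tilde w=(I-UU^\top)w+U\zeta',$$
and $\tilde\theta=(W_1,\dots,W_L,\tilde w)$.

Given the hidden layers, $\zeta=U^\top w$ and $\tilde w$ are independent standard Gaussian vectors. Their joint law does not depend on those layers. Also $\|w-\tilde w\|=\|\zeta-\zeta'\|$. This proves (A).

For (B), we may assume that $\tau$ exceeds a large constant. The hypotheses give $\omega^3\le d/\tau^2$ and $mr\ge\tau$.

**Step 1: $U$ is close to $B$.** Let $H$ be the event that $\|K_i\|_{\rm op}\le C$, $e_i\neq0$, and $\mathrm{dist}(e_i,\mathbb Re_k)\ge cs$, for all $i$ and all $k\ne i$. By Lemma 1, $\mathbb P(H^c)\le CN^2e^{-cm}\le C/\tau$. Condition on $W_1,\dots,W_{L-1}$ in $H$.

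The block $B_i^\top B_k$ is the average of $m$ independent copies of
$$\psi(\langle g,e_i\rangle)\,\psi(\langle g,e_k\rangle)\,K_i^\top gg^\top K_k,$$
with $g$ standard Gaussian. Its variance in Frobenius norm is at most $C\omega^2d^2/m\le C\omega^2/N$.

For $i=k$, its mean is
$$K_i^\top K_i+\big(\mathbb E[Z^2\psi(Z)^2]-1\big)K_i^\top e_ie_i^\top K_i .$$
The second term has Frobenius norm at most $C\omega$.

For $i\ne k$, write $e_i=\alpha e_k+\beta n$, where $n\perp e_k$ is a unit vector and $\beta\ge cs$. Decompose $g=Zn+g'$. For unit vectors $a,b$, the product $\langle g,a\rangle\langle g,b\rangle$ is a polynomial of degree at most two in $Z$. Its coefficients depend on $g'$ and have mean modulus at most $C$. The factor $\psi(\langle g,e_k\rangle)$ does not depend on $Z$. Integrating over $Z$ first and using (4), the mean block has operator norm at most
$$C\omega e^{-cs^2\omega^2}\le C\omega/(Nd)$$
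when $C_0$ is large.

Summing over blocks and using Lemma 1(c) gives $\mathbb E\big[\mathbf 1_H\|B^\top B-I\|_F^2\big]\le CN\omega^2$. Since $|1-\sqrt\lambda|\le|1-\lambda|$ for $\lambda\ge0$,
$$\frac1N\sum_i\mathbb E\big[\mathbf 1_H\|U_i-B_i\|_F^2\big]\le C\omega^2.\tag{5}$$

**Step 2: $\zeta_i$ is aligned with the gradient.** With $g_j$ the rows of $W_L$,
$$\langle B_i,G_i\rangle_F=\frac{\sqrt2}m\sum_j\psi(\langle g_j,e_i\rangle)\,\mathbf 1[\langle g_j,e_i\rangle>0]\,\|K_i^\top g_j\|^2 .$$
Given $\langle g,e_i\rangle=Z$, the mean of $\|K_i^\top g\|^2$ is $\|K_i\|_F^2+(Z^2-1)\|K_i^\top e_i\|^2$. By (4) and Cauchy–Schwarz, the displayed quantity has conditional mean at least $c\|K_i\|_F^2/\sqrt\omega-C$. Its conditional variance is at most $C\omega d^2/m\le C\omega$.

Lemma 1(c) gives $\|K_i\|_F^2\ge d/2$ except with probability $Cd/m$. By Chebyshev's inequality, $\langle B_i,G_i\rangle_F\ge cd/\sqrt\omega$ except with probability $C/\tau$.

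Regularity gives $\|G_i\|_F\le C\sqrt d$. By (5), $\|U_i-B_i\|_F$ is at most a small constant times $\sqrt{d/\omega}$, except with probability $C\omega^3/d\le C/\tau$ on average over $i$. Outside these events, $\langle U_i,G_i\rangle_F\ge cd/\sqrt\omega$.

Now condition on all hidden layers. The quadratic form $\langle G_i^\top w,U_i^\top w\rangle$ has mean $\langle U_i,G_i\rangle_F$ and variance at most $2\|G_i\|_F^2\le Cd$. Thus, for a constant $c_2\in(0,1]$,
$$\langle G_i^\top w,\zeta_i\rangle\ge c_2\,d/\sqrt\omega,\tag{6}$$
except with probability $C/\tau$ on average over $i$. Set $c_1=c_2/7$.

**Step 3: the linear term dominates.** Let $\chi$ be the remainder $\chi_L(r\xi_i)$ at $x_i$. Then
$$y_if_0(x_i+r\xi_i)=y_if_0(x_i)-\frac r{\sqrt d}\langle G_i^\top w,\zeta_i\rangle+y_i\langle w,\chi\rangle .$$
The first term is at most $\tau$ except with probability $4/\tau^2$. On (6), the second is at most $-7\tau$.

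Since $\zeta_i$ is independent of the hidden layers, Lemma 2 applies conditionally on $\zeta_i$. Thus $\|\zeta_i\|\le2\sqrt d$ and $\|\chi\|\le Cr^{3/2}$ except with probability $C/\tau$. Given the hidden layers and $\zeta_i$, the vector $\chi$ is fixed, while $w-U_i\zeta_i$ is centered Gaussian with covariance at most $I$. Except with further probability $1/d$,
$$|\langle w,\chi\rangle|\le3\sqrt d\,\|\chi\|\le C\sqrt{c_0}\;r\sqrt{d/\omega}\le\tau,$$
where we choose $c_0$ small enough. The three terms sum to at most $-5\tau$. ∎

### B.2 Proof on Theorem 2

We may again assume that $\tau$ exceeds a large constant. Put $N=\lceil R^2d\rceil$. Then $m\ge Nd^2$ and $\log(Nd)\le4\log(Rd)$, so Theorem 1 applies.

Draw $(x_i,y_i)_{i\le N}$ from $\mathcal D$, independently of $\theta_0$. These inputs are pairwise $s$-separated except with probability $N^2\eta$. Apply Theorem 1 conditionally on this sample, and put $x_i'=x_i+r\xi_i$.

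By part (A), the pairs $(x_i',y_i)$ are i.i.d. copies of $(x+r\xi,y)$ and are **independent of $\tilde\theta$**. Let $(x',y)$ be one more copy, independent of everything else. We discard the event that $\theta_0$ or $\tilde\theta$ is not regular, which has probability at most $C/\tau$.

For $\theta=\theta_0+\Delta\in\mathcal B_R$, let $q_\theta=f(\cdot;\theta)-f_0$ be the change made by training. Define $\hat q_\theta(x)=0$ for $\|x\|>3$, and otherwise
$$\hat q_\theta(x)=\begin{cases}\langle\nabla_\theta f(x;\tilde\theta),\Delta\rangle,&L\ge2,\\ q_\theta(x),&L=1.\end{cases}$$

**Step 1: approximation.** We claim that at each of $x_1',\dots,x_N',x'$, except with probability $C/\tau+\eta$, the point has norm at most $3$ and
$$\sup_{\theta\in\mathcal B_R}|q_\theta-\hat q_\theta|\le\tau.\tag{7}$$
The norm bound fails with probability at most $\eta+e^{-d/2}$. This settles $L=1$.

For $L\ge2$, the two initializations share their hidden layers, so
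$$q_\theta(x)=f(x;\tilde\theta+\Delta)-f(x;\tilde\theta)+\langle w-\tilde w,\;h_L(x;\theta)-h_L(x)\rangle .$$
By Lemma 1(a), the last term has modulus at most $CR\|w-\tilde w\|/\sqrt m$, uniformly in $\theta$ and $\|x\|\le3$. This bound has expectation at most $CR^2d/\sqrt m\le C$, because (W) gives
$$m^3\ge(R^2d^3)^2R^8=(R^4d^2)^3.$$
It is therefore at most $\tau/2$ except with probability $C/\tau$.

Each point is independent of $\tilde\theta$, so Lemma 3 applies there with $\tilde\theta$ in place of $\theta_0$. By (W), its error is at most $C\le\tau/2$. This proves (7).

**Step 2: complexity.** We claim that all $\hat q_\theta$ lie in a class $\mathcal Q$ that depends only on $\tilde\theta$ and has Rademacher complexity at most $CR\sqrt{d/N}\le C$. Points of norm above $3$ contribute zero and are omitted.

For $L\ge2$, take the linear class with $\|\Delta\|\le R$. By Lemma 1(a), its complexity is at most $CR/\sqrt N$.

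For $L=1$, write
$$q_\theta(x)=\sqrt{2/m}\sum_ja_j\big[\sigma(\langle g_j+\delta_j,x\rangle)-\sigma(\langle g_j,x\rangle)\big]+\langle\Delta_w,h_1(x)\rangle,$$
where $a=w+\Delta_w$ and $\delta_j$ is the change in row $g_j$. Let $\mathcal Q$ allow every $\|a\|\le4\sqrt m$ and every $\|\Delta\|\le R$. The last term contributes at most $CR/\sqrt N$.

The bracket equals $\int_0^1\mathbf 1[\langle g_j+t\delta_j,x\rangle>0]\,\langle\delta_j,x\rangle\,dt$. Also $\sum_j|a_j|\|\delta_j\|\le4\sqrt mR$. Hence the first term contributes at most $CR$ times the complexity of
$$\{x\mapsto\mathbf 1[\langle g,x\rangle>0]\,\langle v,x\rangle:\ g\in\mathbb R^d,\ \|v\|\le1\}.$$
This class is bounded by $3$. Its empirical $L^2$ covering numbers are at most $(C/\epsilon)^{Cd}$, by the VC covering bound for halfspaces and a net for $v$. Dudley's inequality bounds its complexity by $C\sqrt{d/N}$, proving the claim.

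Let $\Lambda$ equal $0$ below $3\tau$ and $1$ above $4\tau$, and be linear between. Put
$$\Gamma=\sup_{q\in\mathcal Q}\Big|\frac1N\sum_i\Lambda(y_iq(x_i'))-\mathbb E_{x',y}\Lambda(yq(x'))\Big|.$$
Conditionally on a regular $\tilde\theta$, inequality (1) gives $\mathbb E\Gamma\le C/\tau$.

**Step 3: comparison.** Call $i$ *bad* if $\|\xi_i\|>2$, or $y_if_0(x_i')>-5\tau$, or (7) fails at $x_i'$. Let $b$ be the fraction of bad indices. Let $b'$ be the probability over $x'$ that (7) fails at $x'$ or $|f_0(x')|>\tau$. Theorem 1(B), Step 1 and $\mathbb Ef_0(x)^2=\|x\|^2$ give
$$\mathbb E(b+b')\le C(1/\tau+N^2\eta).$$

Suppose $i$ is not bad and $\theta$ is robustly correct at $(x_i,y_i)$ with radius $2r$. Then $y_if(x_i';\theta)>0$, so $y_iq_\theta(x_i')>5\tau$ and $\Lambda(y_i\hat q_\theta(x_i'))=1$.

Next suppose $\Lambda(y\hat q_\theta(x'))>0$. Outside the event defining $b'$, this gives $yq_\theta(x')>2\tau$ and hence $yf(x';\theta)>\tau$.

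Therefore, simultaneously for all $\theta\in\mathcal B_R$,
$$\frac1N\#\{i:\theta\text{ is robustly correct at }(x_i,y_i)\}\le\mathrm{Mar}_{r,\tau}(\theta)+b+b'+\Gamma .$$
On the discarded event, use the error bound $1$ instead. The error is nonnegative and does not depend on $\theta$.

Take expectations given $\theta_0$. The left side becomes $\mathrm{Acc}_{2r}(\theta)$, since the sample is independent of $\theta_0$. Taking the supremum over $\theta$ and then the expectation over $\theta_0$ proves the theorem. ∎

### B.3 Proofs on Corollary 1 and Theorem 3

**Gaussian noise gives spread.** Let $x=x_0+\nu\xi$ with $\|x_0\|=1$ and $\nu\le\frac14$. Then $x\in\mathcal A$ whenever $\|\xi\|\le2$. Given $x_0$ and an independent input $x'$, the projection of $x$ onto $(x')^\perp$ is a shifted isotropic Gaussian in dimension $d-1$. By Anderson's inequality,
$$\mathbb P\big[\mathrm{dist}(x,\mathbb Rx')<\nu/2\big]\le\mathbb P\big[\chi^2_{d-1}<d/4\big]\le Ce^{-cd}.$$
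The distribution is thus $(\nu/2,Ce^{-cd})$-spread.

**Corollary 1.** Apply Theorem 2. Here $\omega\asymp\sqrt{\log d}$, so $r\le c_0/\omega$ for large $d$, and
$$\tau\ge c'r\sqrt d/(\log d)^{1/4}\to\infty.$$
Also $R^4d^2\eta\to0$.

Given $x_0$, the clean and augmented inputs are Gaussians with the same mean and variance ratio $1+r^2/\nu^2$. By Pinsker's inequality, their total variation distance is at most $C\sqrt d\,r^2/\nu^2=o(1)$. Hence, uniformly in $\theta$,
$$\mathrm{Mar}_{r,\tau}(\theta)\le\mathbb P_x[|f(x;\theta)|>\tau]+o(1).$$
Markov's inequality over $\theta_0$ gives the first claim. Bounded square loss implies $\mathbb E_xf(x;\theta)^2=O(1)$, which gives the second. ∎

**Theorem 3.** For each $y\in\{\pm1\}$, apply Theorem 2 to the law of $(x+\frac\rho4\xi,\,y)$, with $s=\rho/8$ and $r=c_0/\omega\le\rho/4$. The resulting $\tau$ has the stated form. The augmented input has the law of $x+t\xi$, where $t^2=\rho^2/16+r^2\le\rho^2/4$.

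If $f(\cdot;\theta)$ has no zero within distance $\rho$ of $x$, it has a constant sign $y$ there. For that label,
$$\mathrm{Acc}_{2r}(\theta)\ge\mathbb P(\|\xi\|\le2)\ge\tfrac34.$$
By Markov's inequality, the supremum in Theorem 2 is at most $\frac14$ for both labels with the stated probability. On this event, $\mathrm{Mar}_{r,\tau}(\theta)\ge\frac12$. ∎

### B.4 Proof on Theorem 4

All three constructions change only the output layer. We discard the event that $\theta_0$ is not regular.

**Parts (A) and (B).** Put
$$v=\frac{h_L(\mu_+)}{\|h_L(\mu_+)\|}-\frac{h_L(\mu_-)}{\|h_L(\mu_-)\|},\qquad F(x)=\langle v,h_L(x)\rangle .$$
By Lemma 1, $F$ is $C$-Lipschitz, and $yF(\mu_y)\ge c$ with probability tending to one. Choose $\nu\le\frac14$ so that $yF\ge c/2$ within distance $4\nu$ of $\mu_y$. Using $v$ as the output layer proves (B), since $\|v-w\|\le4\sqrt m$.

For (A), use the output layer $w+C_1r\sqrt d\,v$, which computes $f_0+C_1r\sqrt d\,F$. Fix $\|x\|\le2$ and the hidden layers. The Gaussian process $\delta\mapsto f_0(x+\delta)$ on $\|\delta\|\le2r$ has variance at most $C$, and its increments have standard deviation at most $C\|\delta-\delta'\|$.

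The Sudakov–Fernique inequality bounds its expected supremum by $Cr\sqrt d$. Since $r\sqrt d\to\infty$, Gaussian concentration and symmetry give
$$\sup_{\|\delta\|\le2r}|f_0(x+\delta)|\le Cr\sqrt d$$
with probability $1-o(1)$. By Fubini's theorem and Markov's inequality, this holds for a $1-o(1)$ fraction of inputs with probability tending to one. For large $C_1$, these inputs are robustly classified whenever $\|x-\mu_y\|\le2\nu$. Throughout their balls, the margins are $O(r\sqrt d)$.

**Part (C).** Let $J=J_L(x)$. By Lemma 1(c), $J^\top J\succeq I/2$ with probability tending to one. Let $\Pi$ project onto the range of $J$, and use the output layer
$$w^*=(I-\Pi)w+J(J^\top J)^{-1}x .$$
This is the point nearest to $w$ that satisfies $J^\top w^*=x$, and hence the limit of the gradient flow in Remark 4.2. With probability tending to one, $\|w^*-w\|\le\|\Pi w\|+2\le C\sqrt d$. Since $h_L(x)=Jx$,
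$$f(x+\delta;\theta)=1+\langle x,\delta\rangle+\langle w^*,\chi_L(\delta)\rangle .$$

Let $\rho=c_3(d\log m)^{-1/3}$, and take a $1/m$-net of the ball of radius $\rho$ with at most $(3m)^d$ points. As $m\ge d^3$, we have $m\rho\gg d\log m$. Lemma 2 and a union bound give $\|\chi_L(\delta)\|\le C\rho^{3/2}$ on the whole net.

Conditionally on the hidden layers, a Gaussian union bound then gives
$$|\langle w^*,\chi_L(\delta)\rangle|\le C\rho^{3/2}\sqrt{d\log m}\le\tfrac14$$
on the net, when $c_3$ is small. The network is $C\sqrt m$-Lipschitz, so passing from the net to the ball costs $C/\sqrt m$. Finally $|\langle x,\delta\rangle|\le\rho=o(1)$, which proves (C). ∎
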